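# Catchment Sizes Determine the Cost of Joint Conformal Prediction on Stream Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint prediction sets on stream networks have been confined to a few dozen sites, and existing volume guarantees for arbitrary residual distributions need more observations than sites. We show that the number of sites is not the obstacle. For every network we construct a conformal set that competes in volume with the best ellipsoid of tail-up form, assuming only that the residuals are independent draws from a density. Its excess width is controlled by the catchment sizes, that is, the number of sites draining to each site. A lower bound, also for every network, matches this rate whenever the condition number allowed for the benchmark is at least the sample size. On branching networks such as balanced and random trees, a sample size independent of the number of sites therefore gives a full-network set within a factor $1+\varepsilon$ of the oracle width. No method that outputs convex sets, including ellipsoids and boxes, can do this.

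## 1 Introduction

In a stream network, water or traffic moves along links that merge downstream. Forecast errors at different sites are dependent, and decisions about a flood or a traffic jam involve many sites at once. This calls for one set that contains the whole error vector with prescribed probability and has small volume.

Zhang et al. [1] proposed STACI, a conformal method whose ellipsoid combines the sample covariance with the covariance of a tail-up model [2]. Their experiments indicate that topology helps when data are scarce. Their efficiency theorem concerns Gaussian errors in the population limit, so it does not measure this gain. They also restrict the method to about thirty sites, regard hundreds of sites as statistically ill-posed, and leave full-network sets open. General theory appears to agree, since uniform convergence over ellipsoids needs at least as many observations as sites.

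We determine how many observations a full-network set needs. Suppose there are $I$ sites, and let $a_v$ count the sites that drain to $v$, including $v$. Let $\kappa$ bound the condition number of the benchmark ellipsoid after rescaling each site. The governing quantity is

$$
\rho(m,\kappa)=\frac1I\Big[\sum_{v:\,a_v\le m}\frac{a_v}{m}+\#\{v:a_v>m\}\,\log\kappa\Big],\tag{1}
$$

with $m$ proportional to the sample size $n$. A site with a small catchment costs $a_v/m$ in log-volume, and a site with a large catchment costs $\log\kappa$.

Our contributions are as follows.

- We give a valid conformal set whose excess log-width is $O(\rho)$ for every residual density when $\kappa\ge n$, and we prove a matching lower bound on every network. Both hold up to an additive $O(\log I/I)$. For smaller $\kappa$ they differ by at most a factor $O(\log n)$.
- We characterize the networks on which the sample size can be independent of $I$. For the exponential tail-up covariance of [1], every network qualifies.
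- We show that convex prediction sets have no finite guarantee when $n\le I/25$, and that not knowing the network adds a cost of order $(\log I)/n$.

## 2 Related Works

The tail-up model is due to Ver Hoef et al. [2]. Its zero pattern is a homogeneous covariance graph, and we use the known regression factorization of such models [11]. Conformal prediction [3] with ellipsoids has been developed for time series [4], stream networks [1] and general graphs [5]. Dua et al. [5] treat fewer residuals than nodes and bound the error of a graph-regularized shape matrix, but do not compare volume with an oracle.

Volume guarantees for arbitrary distributions have been obtained by uniform convergence [6, 7]. The closest results are those of Gao, Shan, Srinivas and Vijayaraghavan, whose competitive criterion we adopt. They give polynomial-time algorithms that compete with balls [8] and with well-conditioned ellipsoids [9], using order $I^2$ samples. We study the sample size instead, mainly for $n\ll I$. Ohn [10] gives a minimax theory for smooth densities in fixed dimension.

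Our site predictor is related to sequential normalized maximum likelihood [12] and to the improper predictors of [13], which also refit with the candidate point included. The selection step is a sample compression argument [14]. Ben-David et al. [15] connected compression with learning sets of large probability, and choosing an extremal subsample is familiar from determinant maximization [16]. The lower bounds use list versions of Fano's and Johnson's arguments. To our knowledge, the catchment predictor of Lemma 3 and the conversion from average loss to compression in Lemma 5 are new.

## 3 Problem

A stream network $\mathcal G$ has $I$ sites and no cycles, and each site has at most one link to a next site downstream. The *catchment* $U_v$ consists of $v$ and all sites upstream of it, and $a_v=|U_v|$. Any two catchments are nested or disjoint. Write $\tau(m)$ for the fraction of sites with $a_v>m$.

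Call $\Sigma\succ0$ a *tail-up matrix* if $\Sigma_{uv}=0$ whenever $U_u\cap U_v=\emptyset$. This includes every nonsingular tail-up covariance, whatever its kernel, flow weights and site-level noise. Put

$$E(\mu,\Sigma)=\{y\in\mathbb R^I:(y-\mu)^\top\Sigma^{-1}(y-\mu)\le I\}.$$

The class $\mathcal E(\mathcal G,\kappa)$ consists of all $E(\mu,\Sigma)$ with $\Sigma$ tail-up and $\Lambda\preceq\Sigma\preceq\kappa\Lambda$ for some positive diagonal $\Lambda$. Centers and site scales are unrestricted. We take $\kappa\ge16$, and $\kappa=\infty$ means no restriction.

We observe the residual vectors $Y_1,\dots,Y_n\in\mathbb R^I$ of a fixed forecaster and construct a set $\mathcal C$ for $Y_{n+1}$. Adding the forecast to $\mathcal C$ gives a set for the observation. Fix $0<\gamma<\alpha\le1/10$. A possibly randomized procedure is *valid* if $\mathbb P(Y_{n+1}\in\mathcal C)\ge1-\alpha$ for i.i.d. residuals from every distribution $P$ with a density. Writing $|\cdot|$ for volume, define

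$$
\mathrm{OPT}=\inf\{|E|:E\in\mathcal E(\mathcal G,\kappa),\ P(E)\ge1-\alpha+\gamma\},\qquad
\mathrm{Exc}(\mathcal C)=\frac1I\log\frac{|\mathcal C|}{\mathrm{OPT}}.
$$

Thus $e^{\mathrm{Exc}}$ is the ratio of the widths $|\cdot|^{1/I}$, the efficiency measure of [1]. We do not assume that $P$ follows a tail-up model. If $P$ is Gaussian and its covariance belongs to the class, then OPT is the minimum over all measurable sets, by the Neyman–Pearson lemma.

Throughout, $c$ and $C$ are positive absolute constants, and $0\cdot\infty=0$. A *subdensity* is a nonnegative function with integral at most one. A finite set of points is *generic* if, for each set $U$ of sites, any $|U|+1$ of the points have affinely independent projections to $\mathbb R^U$. Samples from a density are almost surely generic.

## 4 Proposed Framework

If $p$ is a subdensity, then $\{y:-\log p(y)\le\theta\}$ has volume at most $e^\theta$. We therefore look for a subdensity that is large at almost all points of the benchmark ellipsoid that the data can produce. Fix an integer $m\ge1$ and put $k=128m$.

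**Pruning.** Call $v$ a *headwater* site if $a_v\le m$, and a *trunk* site otherwise. Delete every link that enters a trunk site, and call the result $\mathcal G_m$. Headwater catchments are unchanged, and trunk sites become isolated. In this section, catchments refer to $\mathcal G_m$.

**Site predictor.** For a finite set $S\subset\mathbb R^I$, a point $y\in S$ and a set $U$ of sites, define the Gram matrix and the leverage

$$M_U(S)=\sum_{z\in S}\binom{1}{z_U}\binom{1}{z_U}^{\!\top},\qquad h_U(y;S)=\binom{1}{y_U}^{\!\top}M_U(S)^{-1}\binom{1}{y_U}.$$

Given a generic set $T$ and a candidate $y$, let $S=T\cup\{y\}$ and $N=|T|+1$. For $v\notin U$, regress coordinate $v$ on an intercept and the coordinates in $U$, using all of $S$. Let $R$ be the residual sum of squares and $\hat r(y)$ the residual of $y$. Set

$$
f_{v|U}(y\mid T)=\big(1-h_{U\cup\{v\}}(y;S)\big)\,\Big(\frac{N}{2\pi R}\Big)^{1/2}\exp\Big(-\frac{N\hat r(y)^2}{2R}\Big).\tag{2}
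$$

For $U=U_v\setminus\{v\}$ we write $f_v$ and $R_v(S)$. All predictors are set to zero if $T$ is not generic.

**Catchment predictor.** The predictor $f_v$ performs badly when leverages are close to one. In that case most of the sample lies in a much thinner region than the whole sample, and a second predictor can exploit this. List $U_v$ as $u_1,\dots,u_a$, with upstream sites first, and set

$$
g^0_v(y\mid T)=\prod_{i=1}^a f_{u_i|\{u_1,\dots,u_{i-1}\}}(y\mid T),\qquad
g_v(y\mid T)=\tfrac12g_v^0(y\mid T)+\tfrac12\,\mathbb E\,g_v^0(y\mid T').
$$

Here $T'$ is a uniformly random subset of $T$ of size $\lceil N/2\rceil-1$.

A *pattern* $\xi$ is a set of sites with pairwise disjoint catchments. Let $q_\xi$ be the product of $g_v$ over $v\in\xi$ and of $f_v$ over the sites outside these catchments. Averaging uniformly over the at most $2^I$ patterns, define

$$
Q(y_{k+1:2k}\mid y_{1:k})=\operatorname*{avg}_{\xi}\prod_{N=k+1}^{2k}q_\xi(y_N\mid y_{1:N-1}).\tag{3}
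$$

**Compression.** The kernel $Q$ predicts well on average, whereas coverage requires good prediction of nearly every point. The following construction bridges the two.

For a function $\varphi\ge0$ of $k$ points, let $\mathcal S\varphi(y_{1:2k})$ be the average of $\varphi(y_{1:k})Q(y_{k+1:2k}\mid y_{1:k})$ over all orderings of the $2k$ points. Let $\mathcal K\varphi$ be the integral of $\mathcal S\varphi$ over its last $k$ arguments. With $\varphi_0$ the standard Gaussian density, set

$$\psi=\sum_{j\ge0}2^{-j}\mathcal K^j\varphi_0,\qquad \nu_{2k}=\mathcal S\psi.$$

Let $\nu_t$ be the marginal of $\nu_{2k}$ on $t$ arguments. For $k\le|T|=t<2k$, define

$$p(y\mid T)=\nu_{t+1}(T,y)/\nu_t(T),\tag{4}$$

with $p=0$ if the denominator is $0$ or $\infty$. This is a subdensity in $y$.

**Selection and calibration.** Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

1. For each subset $T$ of the first $n_1$ residuals with $k\le|T|<2k$, let $s_T=-\log p(\cdot\mid T)$. Let $\theta_T$ be the smallest threshold that $s_T$ exceeds on at most $(\alpha-\gamma/2)n_1$ of the other residuals in the first half.
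2. Choose $\hat T$ to minimize $\theta_T$.
3. Let $\hat\theta$ be the $\lceil(1-\alpha)(n_2+1)\rceil$-th smallest value of $s_{\hat T}$ on the second half, or $\infty$ if this rank exceeds $n_2$.
4. Output $\mathcal C=\{y:s_{\hat T}(y)\le\hat\theta\}$.

The procedure does not use $\kappa$.

## 5 Theoretical Analysis

### 5.1 Coverage Validity

**Theorem 1 (Validity).** *If $Y_1,\dots,Y_{n+1}$ are exchangeable, then $\mathbb P(Y_{n+1}\in\mathcal C)\ge1-\alpha$.*

This is the split conformal guarantee [3], since the score depends only on the first half of the sample.

### 5.2 Prediction Efficiency

**Theorem 2 (Efficiency).** *There is an absolute constant $c_0>0$ with the following property. Let $m=\lfloor c_0\gamma^2n/\log(e/\gamma)\rfloor\ge1$ and $\tau=\tau(m)$. For every network, every $\kappa\in[16,\infty]$ and i.i.d. residuals from any density, with probability at least $1-3e^{-c_0\gamma^2n}$,*

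$$
\mathrm{Exc}(\mathcal C)\le3\rho(m,\kappa)+\frac\tau2\log\frac e\tau+\frac{\log(6I)}I .
$$

*If $\kappa\ge m$, the first two terms sum to at most $4\rho(m,\kappa)$.*

**Remark 1.** No moment, tail or smoothness condition is imposed. The condition number enters only through the trunk. If every catchment has at most $m$ sites, the bound holds with $\kappa=\infty$.

**Theorem 3 (Lower bound).** *For every network, every $n\ge1$, every $\kappa\in[16,\infty)$ and every valid procedure, there is an ellipsoid in $\mathcal E(\mathcal G,\kappa)$ such that, for residuals uniform on it, with probability at least $1/2$,*

$$\mathrm{Exc}(\mathcal C)\ge c\,\rho(1280n,\kappa)-C\,\frac{\log(3I)}I.$$

**Remark 2.** Fix $\gamma$ and let $\kappa\ge n$. Theorems 2 and 3 then identify the minimax excess on every network as $\rho(n,\kappa)$, up to constant factors in the value and in $n$, and an additive $O(\log I/I)$. The hard distributions have an exactly tail-up covariance, so arbitrary misspecification does not worsen the rate.

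### 5.3 The Role of Shape and Topology

**Theorem 4 (Convex sets).** *Let $1\le n\le I/25$. For every network, every valid procedure whose output is always convex, and every $x<\infty$, there is a density under which $\mathrm{Exc}(\mathcal C)\ge x$ with probability at least $1/2$.*

Spheres, boxes and ellipsoids therefore need a sample size proportional to $I$, however their shape is estimated. The difficulty with large networks noted in [1] is real for these shapes, and Theorem 2 shows that other shapes avoid it.

The exponential tail-up covariance of [1] has more structure than a general tail-up matrix. Call a tail-up matrix *Markov* if the regression of each site on its upstream sites involves only its immediate upstream neighbors.

**Proposition 1 (Exponential model).** *The exponential tail-up covariance is Markov for all weights and ranges. Define OPT using Markov matrices of ordinary condition number at most a known $\kappa$. Then on every network a valid procedure attains*

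$$\mathrm{Exc}(\mathcal C)\le C\,\frac{\log(\kappa m)}{m}+\frac{\log(6I)}{I},$$

*with $m$ and the probability as in Theorem 2.*

**Proposition 2 (Unknown network).** *A valid procedure that is not given $\mathcal G$ attains the bound of Theorem 2 plus $\log(I+1)/m$. Conversely, for any valid procedure not given $\mathcal G$, there are a network with all $a_v\le2$ and a density such that, with probability at least $1/2$,*

$$\mathrm{Exc}(\mathcal C)\ge c\min\Big\{1,\frac{\log I}n\Big\}-C\,\frac{\log(3I)}I.$$

The score (4) involves an infinite series of integrals. For large networks it can be replaced by a finite computation.

**Proposition 3 (Explicit variant).** *For each $m\ge1$ there is a procedure that covers with probability at least $1-\alpha$ under exchangeability and tests membership in $n^{O(m)}I$ real arithmetic operations. For every generic sample, and every $E\in\mathcal E(\mathcal G,\kappa)$ that contains at least $\lceil(1-\alpha)(n+1)\rceil+256m$ sample points,*

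$$\frac1I\log\frac{|\mathcal C|}{|E|}\le3\rho(m,\kappa)+\frac\tau2\log\frac e\tau+\frac{\log(3I)+256m\log n}{I}.$$

**Remark 3.** This volume bound is deterministic. It therefore holds in each window of a dependent or drifting series, including when the level $\alpha$ is updated by adaptive conformal inference [17].

## 6 Examples

**Corollary 1.** *Fix $\alpha$, $\gamma$ and a finite $\kappa\ge16$, and consider a sequence of networks with $I\to\infty$. The following are equivalent.*

*(i) For each $\varepsilon>0$ there is one sample size $n$ with which, on all sufficiently large networks, a valid procedure attains $\mathrm{Exc}\le\varepsilon$ with probability at least $0.9$ for every density.*

*(ii) $\lim_{m\to\infty}\limsup_{I\to\infty}\tau(m)=0$.*

*Proof.* We have $\rho(m,\kappa)\le m^{-1/2}+\tau(\sqrt m)\log\kappa$, so Theorem 2 shows that (ii) implies (i). We also have $\rho(m,\kappa)\ge\tau(m)\log\kappa$, so Theorem 3 gives the converse. ∎

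Evaluating (1) gives the following minimax rates as $I\to\infty$, for fixed $\gamma$, large $n$ and $\kappa\ge n$.

| Network | $\tau(m)$ | Minimax excess |
|---|---|---|
| Catchments of bounded size | $0$ for large $m$ | $1/n$ |
| Complete binary tree | $\asymp1/m$ | $(\log\kappa)/n$ |
| Uniformly random binary tree | $\asymp m^{-1/2}$ | $(\log\kappa)/\sqrt n$ |
| Power law with $0<b<1$ | $\asymp m^{-b}$ | $(\log\kappa)/n^{b}$ |
| Single corridor | $\to1$ | $\log\kappa$ |

The third row is Shreve's random model of river networks [18], with one site per link. Its catchment distribution converges to the size distribution of a critical binary Galton–Watson tree [19], whose tail is of order $m^{-1/2}$. Drainage areas of real basins follow a power law with exponent near $0.43$ [20]. If the sites inherit that law, this exponent is the learning rate of the prediction set.

## 7 Limitation

Our results concern sample size. The explicit variant is linear in $I$ but exponential in $m$, the constants are large, and we report no experiments. The sets are in general not convex, and small volume does not imply short intervals at each site. Theorem 2 needs independent residuals, and the networks may merge but not split.

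For $\kappa<n$ we do not determine the rate exactly. The term $\tau\log(e/\tau)$ can then exceed $\rho$ by a factor of order $\log n$.

## 8 Conclusion

The cost of a joint prediction set on a stream network is set by its catchment sizes. On branching networks, near-oracle width at all sites jointly is attainable from a record whose length does not grow with the network, for any residual density. Sets that achieve this cannot be convex, and some knowledge of the network is necessary. The main open problem is to attain these rates in time polynomial in $n$.

## A Theoretical proofs

### A.1 Proof of Theorem 2

**Lemma 1.** *Let $E=E(\mu,\Sigma)\in\mathcal E(\mathcal G,\kappa)$.*

*(a) $\frac12\log\det(2\pi e\Sigma)\le\log|E|+\log(3I)$.*

*(b) If $S\subset E$ has $N$ points, then $\prod_v(R_v(S)/N)\le\det\Sigma$, where the regressions use the catchments of $\mathcal G$.*

*(c) There is $E'\in\mathcal E(\mathcal G_m,\infty)$ with $E\subset E'$ and $\frac1I\log(|E'|/|E|)\le\frac\tau2\log(e\kappa/\tau)$.*

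*Proof.* (a) By Stirling's formula,

$$\tfrac12\log\det(2\pi e\Sigma)-\log|E|=\log\Gamma(\tfrac I2+1)-\tfrac I2\log\tfrac I{2e}\le\tfrac12\log(\pi I)+\tfrac1{6I}\le\log(3I).$$

(b) Let $Z\sim N(0,\Sigma)$. Let $Z_v-b_v^\top Z_{U_v\setminus v}$ be the residual of $Z_v$ given its upstream coordinates, and let $\sigma_v^2$ be its variance. Two such residuals are uncorrelated: by orthogonality if the catchments are nested, and by the zero pattern if they are disjoint. The map to the residuals is unit triangular. Hence

$$\det\Sigma=\prod_v\sigma_v^2,\qquad z^\top\Sigma^{-1}z=\sum_v\frac{(z_v-b_v^\top z_{U_v\setminus v})^2}{\sigma_v^2}.\tag{5}$$

Summing over $z=y-\mu$ with $y\in S$, and using the optimality of least squares, gives $\sum_vR_v(S)/\sigma_v^2\le NI$. Now apply the arithmetic–geometric mean inequality.

(c) Let $H$ be the headwater sites and $K$ the trunk. If $K$ is empty, take $E'=E$. Otherwise let

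$$\Sigma'=(1-\tau)^{-1}\Sigma_{HH}\oplus\tau^{-1}\kappa\Lambda_{KK},$$

which is tail-up for $\mathcal G_m$. For $z\in E-\mu$ we have $z_H^\top\Sigma_{HH}^{-1}z_H\le I$ and $z_K^\top(\kappa\Lambda_{KK})^{-1}z_K\le z_K^\top\Sigma_{KK}^{-1}z_K\le I$. So $E\subset E(\mu,\Sigma')$.

Since $\Sigma\succeq\Lambda$, the Schur complement gives $\det\Sigma\ge\det\Sigma_{HH}\det\Lambda_{KK}$. The volume bound follows from $(1-\tau)\log\frac1{1-\tau}\le\tau$. ∎

In Lemmas 2–4, catchments refer to $\mathcal G_m$. We use three standard facts about leverages for a generic set $S$.

- They sum to $|U|+1$ over $y\in S$.
- They do not decrease when sites are added to $U$ or other points are removed from $S$.
- They satisfy $\det M_U(S\setminus y)=(1-h_U(y;S))\det M_U(S)$.

Put

$$\Delta_v(y;S)=-\log\big(1-h_{U_v}(y;S)\big),\qquad L_v(S)=\sum_{y\in S}\Delta_v(y;S),\qquad A_v(S)=\tfrac12\log\frac{2\pi eR_v(S)}{|S|}.$$

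**Lemma 2.** *If $|T|\ge|U|+2$, then $f_{v|U}(\cdot\mid T)$ is a subdensity in $y_v$ for each $y_U$. For generic $S$ of size $N\ge a_v+2$,*

$$\frac1N\sum_{y\in S}-\log f_v(y\mid S\setminus y)=A_v(S)+\frac{L_v(S)}N.$$

*Proof.* Let $R_0>0$ be the residual sum of squares on $T$, and let $r$ be the error of that fit at $y$. Put

$$\ell=\binom1{y_U}^{\!\top}M_U(T)^{-1}\binom1{y_U},\qquad z=\frac r{\sqrt{(1+\ell)R_0}}.$$

The rank-one update formulas give $R=R_0(1+z^2)$, $\hat r(y)=r/(1+\ell)$ and $\det M_U(S)=(1+\ell)\det M_U(T)$. Also $\det M_{U\cup\{v\}}(S)=R\det M_U(S)$, and likewise on $T$. Hence

$$1-h_{U\cup\{v\}}(y;S)=\frac1{(1+\ell)(1+z^2)}.$$

The standardized residual is

$$w=\hat r(y)\sqrt{N/R}=\sqrt{\frac N{1+\ell}}\,\frac z{\sqrt{1+z^2}}.$$

It is increasing in $y_v$, with derivative $(1-h_{U\cup\{v\}})\sqrt{N/R}$. So the integral of (2) over $y_v$ is the standard Gaussian probability of an interval. The identity follows from $\sum_{y\in S}\hat r(y)^2=R$. ∎

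By integrating downstream coordinates first, we see that $g_v$, $q_\xi$ and $Q$ are subdensities.

**Lemma 3.** *For generic $S$ of size $N\ge128a_v$,*

$$\frac1N\sum_{y\in S}-\log g_v(y\mid S\setminus y)\le\sum_{u\in U_v}A_u(S)+17a_v-\frac{L_v(S)}{16}.$$

*Proof.* Drop the subscripts $v$ and $U_v$, write $L=L(S)$, and set

$$b(S)=\tfrac12\log\frac{(2\pi)^a\det M(S)}{|S|^{a+1}}.$$

Let $R^{(i)}$ and $\hat r_i$ belong to the $i$-th regression in $g^0$. Gram–Schmidt orthogonalization gives $\det M(S)=N\prod_iR^{(i)}$ and $\sum_i\hat r_i(y)^2/R^{(i)}=h(y;S)-1/N$. Each leverage appearing in $g^0$ is at most $h(y;S)$. Therefore

$$-\log g^0(y\mid S\setminus y)\le b(S)+\tfrac12|S|\,h(y;S)+a\Delta(y;S).\tag{6}$$

The $i$-th regression includes all sites upstream of $u_i$, so $R^{(i)}\le R_{u_i}(S)$. Hence $b(S)\le\sum_{u\in U_v}A_u(S)$.

Fix $y\in S$. Let $S'=T'\cup\{y\}$ be the random subset of size $N'=\lceil N/2\rceil$ used in $g$, and put $\bar h(y)=\mathbb E\,h(y;S')$. Double counting gives

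$$\sum_{y\in S}\bar h(y)=\frac N{N'}(a+1)\le4a.$$

Call $y$ *regular* if $\bar h(y)\le1/12$. At most $48a$ points are not regular.

Let $y$ be regular. Each other point lies in $S'$ with probability at most $1/2$. By Markov's inequality, with probability at least $1-\frac16-\frac23=\frac16$ we have both

$$h(y;S')\le6\bar h(y)\le\tfrac12,\qquad\sum_{z\in S\setminus S'}\Delta(z;S)\ge\tfrac14\big(L-\Delta(y;S)\big).$$

Remove the points of $S\setminus S'$ one at a time. Leverages do not decrease along the way, so $\log\det M$ falls by at least the last sum. On this event,

$$b(S')\le b(S)+a\log2-\tfrac18\big(L-\Delta(y;S)\big).$$

Apply (6) to $S'$, and use $\log12+2a\log2\le4a$. This gives

$$-\log g(y\mid S\setminus y)\le b(S)+4a+3N\bar h(y)-\tfrac18\big(L-\Delta(y;S)\big).$$

For the points that are not regular, use $g\ge g^0/2$ and (6) on $S$. The average over all $y\in S$ is then at most

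$$b(S)+4a+12a+a+\frac1N\Big[aL-\frac{(N-48a)L}8+\frac L8\Big].$$

Since $(7a+\frac18)/N\le\frac1{16}$, this is at most $b(S)+17a-L/16$. ∎

For a set $X$ of $2k$ points, let $\bar Q(X)$ be the average of (3) over all orderings of $X$.

**Lemma 4.** *Let $E'\in\mathcal E(\mathcal G_m,\infty)$. Every generic $X\subset E'$ of size $2k$ satisfies $\bar Q(X)\ge e^{-k\beta}$, where*

$$\beta=\log|E'|+\log(3I)+\frac{273}k\sum_va_v.$$

*Proof.* Order $X$ at random as $y_1,\dots,y_{2k}$, and let $S_N=\{y_1,\dots,y_N\}$. Given $S_N$, the point $y_N$ is uniform in it. Put

$$\lambda_v=\frac1k\sum_{N=k+1}^{2k}\mathbb E\,L_v(S_N).$$

Let $\xi$ consist of those sites with $\lambda_v>272a_v$ that are not upstream of another such site. This is a pattern, and it does not depend on the ordering.

For $v\in\xi$ we have $17a_v-\lambda_v/16\le0$. Every site outside the catchments of $\xi$ has $\lambda_v\le272a_v$. Lemmas 2 and 3 therefore give

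$$\frac1k\sum_{N=k+1}^{2k}\mathbb E\big[-\log q_\xi(y_N\mid S_{N-1})\big]\le\frac1k\sum_{N=k+1}^{2k}\mathbb E\sum_vA_v(S_N)+\frac{272}k\sum_va_v.$$

By Lemma 1(a, b) for $\mathcal G_m$, we have $\sum_vA_v(S_N)\le\log|E'|+\log(3I)$. The pattern $\xi$ has weight at least $2^{-I}$, and $I\log2\le\sum_va_v$. Jensen's inequality completes the proof. ∎

The next lemma holds for any subdensity kernel $Q$. It is an analogue, for volumes, of the fact that a graph with a low out-degree orientation has a low-degeneracy ordering.

**Lemma 5 (Compression).** *The following holds for Lebesgue-almost every sample. Let $W$ be a subset of the sample with $|W|\ge2k$, and suppose $\bar Q(X)\ge e^{-k\beta}$ for all $X\subset W$ of size $2k$. Then some $T\subset W$ with $k\le|T|<2k$ satisfies*

$$p(y\mid T)\ge\tfrac12e^{-\beta}\qquad\text{for all }y\in W\setminus T.$$

*Proof.* The operator $\mathcal K$ does not increase integrals. Hence $\psi$ and all $\nu_t$ are symmetric and integrable, and $\psi>0$. By monotone convergence,

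$$\nu_k=\mathcal K\psi\le2\psi\quad\text{pointwise}.$$

We discard two null sets of samples. The first is where $\psi$ or some $\nu_t$ is infinite on a subsample. The second is where $\nu_t(T)=0<\nu_{2k}(X)$ for some subsamples $T\subset X$, which is null by Tonelli's theorem.

Let $\nu_t^*$ be the minimum of $\nu_t$ over $t$-subsets of $W$, and let $\psi^*$ be the minimum of $\psi$ over $k$-subsets. For each $X\subset W$ of size $2k$,

$$\nu_{2k}(X)\ge\psi^*\bar Q(X)\ge\psi^*e^{-k\beta}>0.$$

So every $\nu_t^*$ is positive and finite. Since $\nu_k^*\le2\psi^*$, we get $\nu^*_{2k}/\nu_k^*\ge\frac12e^{-k\beta}$. Therefore $\nu^*_{t+1}/\nu^*_t\ge\frac12e^{-\beta}$ for some $t$ with $k\le t<2k$.

Take $T$ attaining $\nu_t^*$. For every $y\in W\setminus T$, we have $p(y\mid T)=\nu_{t+1}(T,y)/\nu_t^*\ge\nu_{t+1}^*/\nu_t^*$. ∎

**Proof of Theorem 2.** Assume the bound is finite. Fix $E\in\mathcal E(\mathcal G,\kappa)$ with $P(E)\ge1-\alpha+\gamma$. Take $E'$ from Lemma 1(c) and $\beta$ from Lemma 4, and put $\theta=\beta+\log2$.

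For small $c_0$, we have $2k\le\gamma n_1/8$ and $\gamma n_2\ge16$. Moreover, the number of candidate sets $T$ is at most $(en_1/2k)^{2k}\le e^{\gamma^2n_1/64}$. We apply Hoeffding's inequality three times.

First, except with probability $e^{-\gamma^2n_1/2}$, at most $(\alpha-\gamma/2)n_1$ points of the first half lie outside $E$. Apply Lemmas 4 and 5 to the points inside $E$. They give a set $T$ with $\theta_T\le\theta$, and hence $\theta_{\hat T}\le\theta$.

Second, condition on the points of a candidate $T$, and suppose $P(s_T>\theta)>\alpha-\gamma/4$. The expected number of exceedances among the other points of the first half is at least $(\alpha-3\gamma/8)n_1$. So $\theta_T\le\theta$ has probability at most $e^{-\gamma^2n_1/32}$. By a union bound, $P(s_{\hat T}>\theta)\le\alpha-\gamma/4$ except with further probability $e^{-\gamma^2n_1/64}$.

Third, in that case $\hat\theta\le\theta$ except with probability $e^{-\gamma^2n_2/32}$. Then $|\mathcal C|\le e^\theta$.

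The catchment sizes of $\mathcal G_m$ sum to $\sum_{a_v\le m}a_v+\tau I$, where $a_v$ again refers to $\mathcal G$. Hence

$$\frac1I\log\frac{|\mathcal C|}{|E|}\le\frac{273}{128}\Big(\frac1I\sum_{a_v\le m}\frac{a_v}m+\frac\tau m\Big)+\frac\tau2\log\kappa+\frac\tau2\log\frac e\tau+\frac{\log(6I)}I.$$

The first two terms sum to at most $3\rho(m,\kappa)$. Letting $|E|$ decrease to OPT and using continuity of probability proves the bound.

Finally, $\tau\log(e/\tau)\le\tau\log m+1/m$ and $1/m\le\rho(m,\kappa)$. These give the last claim. ∎

### A.2 Proof of Theorem 3

Let $P_i$ be uniform on an ellipsoid $E_i$. By validity and Markov's inequality, under $P_i$,

$$\mathbb P\big(|\mathcal C\cap E_i|\ge|E_i|/2\big)\ge1-2\alpha\ge4/5.\tag{7}$$

**Lemma 6.** *Let $E_1,\dots,E_M$ have common volume $V$. Suppose $|E_i\cap E_j|\le e^{-\Gamma}V$ for $i\ne j$, and $\mathrm{KL}(P_i\,\|\,N(0,\mathrm{Id}))\le\omega$ for all $i$. If $\log M\ge4(n\omega+\Gamma+1)$, then every valid procedure has $|\mathcal C|\ge e^\Gamma V/8$ with probability at least $1/2$ under some $P_i$.*

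*Proof.* If $|\mathcal C|<e^\Gamma V/8$, list the indices $i$ with $|\mathcal C\cap E_i|\ge V/2$. Otherwise let the list be empty. For a list of length $\ell$, apply Cauchy–Schwarz to the sum of the listed indicators on $\mathcal C$. This gives

$$(\ell V/2)^2\le|\mathcal C|\,(\ell V+\ell^2e^{-\Gamma}V),$$

so $\ell\le e^\Gamma$.

Suppose the conclusion fails, and draw the true index uniformly. By (7), it is listed with probability at least $0.3$. If the data were instead independent standard Gaussians, it would be listed with probability at most $e^\Gamma/M$. The data-processing inequality gives $n\omega\ge0.3(\log M-\Gamma)-\log2$, a contradiction. ∎

Set $m=1280n$. Call a family of ellipsoids *$x$-hard* if its parameters in Lemma 6 satisfy

$$\log M\ge mx/64,\qquad cx\le\Gamma\le x,\qquad\omega\le\log(3I)+2x.$$

If $x\ge\log(3I)$, then Lemma 6 applies. If $x<\log(3I)$, we use (7). In both cases, for some member $E$ of the family, with probability at least $1/2$,

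$$\log(|\mathcal C|/|E|)\ge cx-C\log(3I).\tag{8}$$

Also $\mathrm{OPT}\le|E|$. It therefore suffices to construct $x$-hard families for $x$ of the order of each of

$$I/m,\qquad\sum_{a_v\le m}(a_v-1)/m,\qquad\tau(m)I\log\kappa,$$

since these three numbers sum to at least $I\rho(m,\kappa)$.

By Lemma 1(a), the uniform law on $E(\mu,\Sigma)$ has divergence from $N(0,\mathrm{Id})$ at most

$$\log(3I)+\tfrac12\big(\operatorname{tr}\Sigma-I-\log\det\Sigma+\|\mu\|^2\big).\tag{9}$$

We also use the fact that a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{\pm1\}^d$.

**Step 1: centers.** Choose greedily at least $e^{I/8}$ centers in $\{\pm m^{-1/2}\}^I$ at pairwise Hamming distance at least $I/4$, and take $\Sigma=\mathrm{Id}$. Two of these balls overlap in at most a fraction

$$\Big(1-\frac{\|\mu-\mu'\|^2}{4I}\Big)^{I/2}\le e^{-I/(8m)}$$

of their volume. By (9), the family is $(I/m)$-hard.

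**A family of tail-up matrices.** Partition the sites into $F$ and $D$. Let $0<\sigma\le1$, and let $B\in\mathbb R^{D\times F}$ satisfy $\|B\|_{\rm op}\le1$ and $B_{vu}=0$ unless $u\in U_v$. Define

$$E_B=\{y:\|y_F\|^2+\sigma^{-2}\|y_D-By_F\|^2\le I\}.$$

Its matrix is the covariance of $(Z_F,\,BZ_F+\sigma Z_D)$ for standard Gaussian $Z$. This matrix is tail-up, because coordinate $v$ uses only noise indexed by $U_v$. Its eigenvalues lie in $[\sigma^2/4,4]$, so $E_B\in\mathcal E(\mathcal G,16/\sigma^2)$. Its volume does not depend on $B$.

The intersection $E_B\cap E_{B'}$ lies in the ellipsoid defined by the average of the two quadratic forms. This observation and (9) give

$$
\frac{|E_B\cap E_{B'}|}{|E_B|}\le\det\Big(\mathrm{Id}+\frac{(B-B')(B-B')^\top}{4\sigma^2}\Big)^{-1/2},\qquad
\omega\le\log(3I)+|D|\log\frac1\sigma+\frac{\|B\|_{\rm Fr}^2}2.\tag{10}
$$

**Step 2: small catchments.** Let $\Omega$ be a set of permitted entries of $B$ that lies within diagonal blocks of size at most $m\times m$. We construct an $(|\Omega|/m)$-hard family.

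Take $\sigma=1$ and entries $\pm\eta$ on $\Omega$, where $\eta^2=c_1/m$ and $c_1\le1/16$ is a small constant. A matrix of size at most $m\times m$ with independent centered entries bounded by $\eta$ has expected norm at most $C\eta\sqrt m$ [21, Section 4.4]. So with random signs, each block has norm at most one with probability at least $1/2$.

A block with at most $\eta^{-2}$ entries always has norm at most one, and there are at most $\eta^2|\Omega|$ other blocks. Thus a fraction at least $2^{-\eta^2|\Omega|}$ of all sign choices has $\|B\|_{\rm op}\le1$. Greedy selection among them gives $M\ge e^{|\Omega|/16}$ matrices with pairwise $\|B-B'\|_{\rm Fr}^2\ge\eta^2|\Omega|$. Since $\log(1+s)\ge s/2$ on $[0,1]$, (10) gives $\Gamma=\eta^2|\Omega|/16$, as required.

There are $\sum_{a_v\le m}(a_v-1)$ pairs $(v,u)$ with $a_v\le m$ and $u\in U_v\setminus\{v\}$. A random partition shows that some choice of $F$ and $D$ has $v\in D$ and $u\in F$ for at least a quarter of them. These pairs lie in the blocks given by the maximal headwater catchments. This handles the second quantity.

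**Step 3: the trunk.** Assume the trunk is nonempty. Let $v_1,v_2,\dots$ be the trunk sites with no trunk site upstream. From each $v_j$ in turn, follow the flow until reaching a site already used or passing the outlet. This partitions the trunk into paths.

If path $j$ has $p_j$ sites, let $D_j$ be its last $d_j=\lceil p_j/3\rceil$ sites. Let $F_j$ consist of the rest of the path together with $U_{v_j}\setminus\{v_j\}$. All these sets are disjoint, and every site of $F_j$ is upstream of every site of $D_j$. Moreover,

$$n_j':=|F_j|\ge m+2d_j-2,\qquad d:=\sum_jd_j\ge\tau(m)I/3.$$

Put $D=\bigcup_jD_j$, and let $F$ be its complement.

Suppose first that $\kappa<2^{32}$. Split each $D_j$ into groups of at most $m$ sites, and give each group its own $m$ sites of $F_j$. Step 2 applies with $|\Omega|=md$ and gives a $d$-hard family. This suffices because $\log\kappa$ is bounded.

Now let $\kappa\ge2^{32}$ and $\sigma=4/\sqrt\kappa\le128^{-2}$. Give $B$ independent $N(0,1/(16n_j'))$ entries on each block $D_j\times F_j$, and zeros elsewhere. A $d_j\times n_j'$ standard Gaussian matrix has expected norm at most $\sqrt{d_j}+\sqrt{n_j'}$ [21, Section 7.3]. So each block has norm at most one with probability at least $1/2$.

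For independent copies $B,B'$, Bartlett's decomposition shows that $\det((B-B')(B-B')^\top)$ is a product of $d$ independent factors. Each has the form $\chi^2_r/(8n_j')$ with $r\ge n_j'/2$. Let $s=m/8$, an integer with $s\le n_j'/8$. Then

$$\mathbb E(\chi_r^2)^{-s}\le(r-2s)^{-s}\le(4/n_j')^s.$$

By Markov's inequality, the determinant is at most $\sigma^d$ with probability at most $(32\sigma)^{sd}$. Conditioning both matrices on having norm at most one increases this to at most $4^d(32\sigma)^{sd}\le\sigma^{sd/2}$.

Draw $M=\lfloor\sigma^{-sd/4}\rfloor$ conditioned copies. With positive probability, every pair has determinant above $\sigma^d$. By (10), every overlap fraction is then at most $(4\sigma)^{d/2}\le\sigma^{d/4}$.

With $x=d\log(1/\sigma)$, we obtain $\log M\ge mx/64$, $\Gamma=x/4$ and $\omega\le\log(3I)+2x$. The family is $x$-hard, and $x\ge\tau(m)I\log\kappa/12$. ∎

### A.3 Proof of Theorem 4

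Choose a uniformly random set $S$ of $s=\lceil I/5\rceil$ sites. Given $S$, let $Y=\zeta+r\mathbf e_i$, where $\zeta$ is uniform on $[-1,1]^I$, the index $i$ is uniform on $S$, and $r$ is large. Axis-parallel ellipsoids belong to $\mathcal E(\mathcal G,\kappa)$, so $\mathrm{OPT}\le C_Ir^s$. Constants with subscript $I$ depend only on $I$.

Condition on the sample, its indices and the procedure's randomness. With probability at least $1-n/s\ge4/5$, the next index is one not yet seen. Given this, it is uniform over all unseen sites, by symmetry.

Let $w_j=\mathbb P_\zeta(\zeta+r\mathbf e_j\notin\mathcal C)$. By validity, the average of $w_j$ over unseen sites has expectation at most $5\alpha/4\le1/8$. With probability at least $1/2$, this average is at most $1/4$. On that event, the set $J=\{j:w_j<1/2\}$ satisfies

$$|J|\ge(I-n)/2\ge s+2.$$

Fix $j_0\in J$. The convex set $\mathcal C$ contains half of the cube $r\mathbf e_{j_0}+[-1,1]^I$. Hence it contains a ball of radius $c_I$ whose center $x_0$ lies in that cube. For each $j\in J\setminus\{j_0\}$, it also contains a point $x_j\in r\mathbf e_j+[-1,1]^I$.

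Consider the simplex with vertices $x_0$, the points $x_j$, and $x_0+c_I\mathbf e_i$ for $i\notin J\setminus\{j_0\}$. It lies in $\mathcal C$, and for large $r$ its volume is at least $c_I'r^{|J|-1}\ge c_I'r^{s+1}$. So $|\mathcal C|/\mathrm{OPT}\ge c_I''r$ with probability at least $1/2$. By averaging, the same holds for some fixed $S$. Now take $r$ large enough. ∎

### A.4 Proofs of the propositions

The proof of Theorem 2 uses the kernel $Q$ only through the conclusion of Lemma 4. Replacing a kernel by an average of $M$ kernels that includes it raises $\beta$ by at most $(\log M)/k$.

**Proof of Proposition 1.** For $u$ upstream of $v$, the exponential model has $\Sigma_{uv}=\sigma^2\sqrt{w_u/w_v}\,e^{-d(u,v)/\phi}$, where $w$ denotes the flow weights and $d$ the stream distance. Let $u$ be an immediate upstream neighbor of $v$, and put $b_{vu}=\Sigma_{uv}/\sigma^2$. Then $\Sigma_{sv}=b_{vu}\Sigma_{su}$ for all $s\in U_u$. Different neighbors have disjoint catchments, so $Z_v-\sum_ub_{vu}Z_u$ is uncorrelated with all upstream coordinates. This is the Markov property.

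Now let $\Sigma$ be Markov with eigenvalues in $[\lambda,\kappa\lambda]$. In (5) we have $\sigma_v^2\ge\lambda$ and $\|b_v\|^2\le\kappa$. Approximate each $b_v$ to within $1/(k\sqrt\kappa)$ by a point $\hat b_v$ of a fixed net. There are at most $I$ links, so there are at most $(3\kappa k)^I$ choices of $\hat b$.

Let $\Phi y=(y_v-\hat b_v^\top y)_v$, a linear map of determinant one. Distinct sites have disjoint sets of upstream neighbors, and $\|y-\mu\|^2\le\kappa\lambda I$ on $E$. So for $y\in E$,

$$\Big(\sum_v\frac{(\Phi(y-\mu))_v^2}{\sigma_v^2}\Big)^{1/2}\le\sqrt I+\frac{\|y-\mu\|}{k\sqrt{\kappa\lambda}}\le\sqrt I\Big(1+\frac1k\Big).$$

Thus $\Phi E$ lies in an axis-parallel ellipsoid of volume at most $e^{I/k}|E|$. Apply the kernel (3) of the network without links to the transformed points, and average over $\hat b$. Lemma 4 gives

$$\beta\le\log|E|+\log(3I)+\frac Ik\big(274+\log(3\kappa k)\big).$$

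The rest of the proof of Theorem 2 is unchanged. ∎

**Proof of Proposition 2.** For the upper bound, average (3) over the at most $(I+1)^I$ networks on the sites.

For the lower bound we may assume $I\ge8$, since otherwise (7) suffices. Take $|D|=J=\lfloor I/2\rfloor$ and $\sigma=1$. Let $B$ be $\eta$ times a permutation matrix between $D$ and $J$ fixed sites of $F$. Each permutation defines a network of disjoint pairs for which $E_B$ is tail-up.

At most $J!/\lceil J/2\rceil!$ permutations agree with a given one in half or more of their positions. Greedy selection therefore gives $M\ge\lceil J/2\rceil!\ge e^{c_2I\log I}$ permutations, any two of which differ in at least $J/2$ positions.

Take $\eta^2=\min\{1,c_2(\log I)/m\}$ with $m=1280n$. By (10), we may take $\Gamma=\eta^2J/16$, so the family is $(\eta^2I)$-hard. Now apply (8). ∎

**Proof of Proposition 3.** Let $Q_t$ be (3) with the product stopped at $N=t$, so that $Q_k=1$. For $k\le t<2k$, define

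$$q(y\mid y_{1:t})=Q_{t+1}(y_{1:t},y)/Q_t(y_{1:t}),$$

with $q=0$ if the denominator vanishes. This is a weighted average of the $q_\xi$, and hence a subdensity.

Let $s(y)$ be the minimum of $-\log q(y\mid\cdot)$ over all ordered tuples of distinct sample points with length in $[k,2k)$. Let $s_j$ be the same minimum at $Y_j$, over tuples that avoid $Y_j$. With $r=\lceil(1-\alpha)(n+1)\rceil$, let $\hat\theta$ be the $r$-th smallest $s_j$, and output $\mathcal C=\{s\le\hat\theta\}$.

*Coverage.* Allow $Y_{n+1}$ in the tuples that define $s_1,\dots,s_n$. This can only lower these scores, and it makes them exchangeable with $s(Y_{n+1})$. The usual rank argument gives coverage at least $1-\alpha$.

*Volume.* Take $E'$ and $\beta$ from Lemmas 1(c) and 4. Any $2k$ sample points in $E$ have an ordering with $Q\ge e^{-k\beta}$. Since $Q$ is a product of $k$ values of $q$, one of these points has $s_j\le\beta$. So fewer than $2k$ sample points in $E$ have $s_j>\beta$, and therefore $\hat\theta\le\beta$. There are at most $n^{2k}$ tuples, so $|\mathcal C|\le n^{2k}e^\beta$. Bound $\beta$ as in the proof of Theorem 2.

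*Running time.* For a given tuple, let $F_v$ and $G_v$ be the products over $N$ of $f_v$ and $g_v$. Each takes $2^{O(k)}$ operations. Compute

$$Z_v=G_v+F_v\prod_uZ_u,$$

where the product runs over the immediate upstream neighbors of $v$ in $\mathcal G_m$. The sum over all patterns is the product of $Z_v$ over the outlets of $\mathcal G_m$. The total cost is $n^{O(m)}I$. ∎
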